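# The Gap between Optimal and Nyström Low-rank SVMs: A Sharp Bound for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank linearization trains a kernel SVM as a linear SVM on $k$ Nyström features. Zhang, Lan, Wang and Moerchen (2012) bounded the gap between the resulting weight vector and the one given by the optimal rank-$k$ kernel map. Their bound stays positive even when the two maps coincide, as does the sharper bound that follows from later work. We determine the worst-case gap up to absolute constants. With $n$ samples and regularization parameter $C$, the squared gap is at most $5Cn\gamma$, where $\gamma$ is a relative spectral distance between the two regularized kernel matrices. For $k\ge2$ and $n\ge12k$, every kernel matrix and landmark set attains this order after an orthogonal mixing of the samples and a choice of labels. We also compute the exact maximum of $\gamma$ given the exact and Nyström eigenvalues. This yields a closed-form bound of optimal order for each pair of spectra and each $C$, with no eigengap assumption.

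## 1 Introduction

Kernel Support Vector Machines (SVMs) are costly on large data because they work with an $n\times n$ kernel matrix. A standard remedy is to build $k\ll n$ explicit features by the Nyström method (Williams and Seeger, 2001) and pass them to a linear solver. These features stand in for the top $k$ eigenvectors of the kernel matrix, so one would like to know how far the substitution moves the classifier.

Several answers are available. Cortes et al. (2010) bounded the change in the decision function by a fourth root of the kernel error. Building on this, Zhang et al. (2012) bounded $\|w-w'\|^2$, where $w$ and $w'$ are the SVM weights for the optimal and the Nyström rank-$k$ maps. Duality arguments (Yang et al., 2012; Lacotte and Pilanci, 2020) lead to the stronger estimate $O(C^2n\mathcal E_2)$, where $\mathcal E_2$ is the spectral norm of the Nyström error.

However, $\mathcal E_2$ does not determine the gap. It includes the truncation error that both maps share. It also counts errors in directions of large variance at full weight, although the SVM is much less sensitive to them.

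In this paper we identify the quantity that does determine the worst-case gap, for the hinge-loss SVM with an unregularized offset. First, we bound the gap by a relative distortion $\gamma$ that vanishes when the two maps agree. Second, we prove a matching lower bound for every kernel matrix and landmark set, up to orthogonal mixing of the samples. Third, we find the exact maximum of $\gamma$ for prescribed exact and approximate eigenvalues. Last, we derive simpler bounds that apply to landmark selection. In a basic example, the guarantee improves from order $n$ to order $k$.

Section 2 places the two SVMs in a common space. Section 3 states the main results and their consequences for sampling. Section 4 relates them to earlier work, Section 5 gives examples, and Section 6 concludes.

## 2 Comparing Linearized SVMs in Feature Space

Let $(x_i,y_i)$, $i\le n$, be training pairs with $y_i=\pm1$, and let $\kappa$ be a positive semi-definite kernel with feature map $\psi$. Let $\mathcal Z$ be a set of $k$ landmarks whose kernel matrix $K_{zz}$ is invertible. The landmarks need not be training points. We work in the finite-dimensional space $\mathcal H$ spanned by the training and landmark features.

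Let $\Psi$ have rows $\psi_i^\top=\psi(x_i)^\top$, and put $K=\Psi\Psi^\top$ and $S=\Psi^\top\Psi$. The eigenvalues of $S$, padded with zeros, are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_i$. We assume $\lambda_k>0$ and break ties arbitrarily. Let $P$ be the orthogonal projector onto $\operatorname{span}(e_1,\dots,e_k)$. Let $Q$ be the orthogonal projector onto the span of the landmark features, and $Q^\perp=I-Q$. The optimal and Nyström rank-$k$ approximations of $K$ are

$$K_k=\Psi P\Psi^\top,\qquad \widetilde K=\Psi Q\Psi^\top. \tag{1}$$

We write $\tilde\lambda_1\ge\dots\ge\tilde\lambda_k$ for the top eigenvalues of $\widetilde K$. They are the eigenvalues of the compression of $S$ to $\operatorname{ran}Q$. Finally, $\mathcal E_2=\|K-\widetilde K\|_2$.

The two empirical kernel maps are $\Psi E$ and $\Psi\widetilde E$, where the columns of $E$ and $\widetilde E$ are orthonormal bases of $\operatorname{ran}P$ and $\operatorname{ran}Q$. Linear SVMs on these maps return weights $\bar w,\bar w'\in\mathbb R^k$. The distance between these depends on arbitrary choices, such as the signs of eigenvectors. We therefore compare the functions they represent, $w=E\bar w$ and $w'=\widetilde E\bar w'$. These solve

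$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_i\max\{0,\,1-y_i(\langle w,\psi_i\rangle+b)\} \tag{2}$$

over $w\in\operatorname{ran}P$ and $w\in\operatorname{ran}Q$ respectively, and both are unique.

With margins $m_i=y_i(\langle w,\psi_i\rangle+b)$, the pair $(w,b)$ is optimal if and only if there is $\alpha\in[0,C]^n$ such that, for $a_i=y_i\alpha_i$,

$$w=P\Psi^\top a,\qquad \sum_ia_i=0,\qquad \alpha_i=C\text{ if }m_i<1,\qquad \alpha_i=0\text{ if }m_i>1. \tag{3}$$

The same holds for the primed quantities, with $Q$ in place of $P$. The distance $\|w-w'\|$ controls both the coordinate weights and the predictions.

**Proposition 1** *(a) There is an orthogonal $k\times k$ matrix $R$, independent of the labels and of $C$, with $\|\bar w-R\bar w'\|^2\le2\|w-w'\|^2$.*

*(b) Suppose that $\kappa(x,x)\le\rho$ for all $x$, that both classes occur, and that each offset is the midpoint of its optimal interval. Then the two decision functions differ by at most $2\sqrt\rho\,\|w-w'\|$ at every point.*

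**Proof 1** (a) Take a singular value decomposition $E^\top\widetilde E=A\operatorname{diag}(c_i)B^\top$, where $0\le c_i\le1$. Set $R=AB^\top$, $\xi=A^\top\bar w$ and $\xi'=B^\top\bar w'$. Then

$$\|w-w'\|^2=\sum_i\big[c_i(\xi_i-\xi_i')^2+(1-c_i)(\xi_i^2+\xi_i'^2)\big]\ge\tfrac12\|\xi-\xi'\|^2=\tfrac12\|\bar w-R\bar w'\|^2 .$$

(b) Put $t_i=y_i-\langle w,\psi_i\rangle$, and let $n_+$ count the positive labels. Away from breakpoints, the total hinge loss has slope $\#\{i:t_i<b\}-n_+$ in $b$. The optimal interval therefore joins the order statistics $t_{(n_+)}$ and $t_{(n_++1)}$. Each of these moves by at most $\sqrt\rho\|w-w'\|$ when $w$ is replaced by $w'$, and so does $\langle w,\psi(x)\rangle$. ∎

## 3 The Error of SVM Low-rank Linearization

Define the *distortion* $\gamma\in[0,1)$ as the least $t\ge0$ for which

$$(1-t)(I+CK_k)\preceq I+C\widetilde K\quad\text{and}\quad(1-t)(I+C\widetilde K)\preceq I+CK_k. \tag{4}$$

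It does not depend on the labels, and it is zero exactly when $\widetilde K=K_k$. It is at most $C\|K_k-\widetilde K\|_2$, and can be far smaller.

**Theorem 1** *For all labels and all $C>0$,*

$$\|w-w'\|^2\le5\gamma\max\{\|\alpha\|_1,\|\alpha'\|_1\}\le5Cn\gamma. \tag{5}$$

*In addition,*

$$\|w-w'\|^2\le C^2n\|K_k-\widetilde K\|_2\le C^2n\,\mathcal E_2. \tag{6}$$

The theorems and the corollary of this section are proved in the appendix.

We next show that (5) has the right order in every configuration. For an orthogonal $n\times n$ matrix $O$, consider the *mixed sample* with feature matrix $O\Psi$, under the linear kernel on $\mathcal H$. Mixing preserves $S$, $P$ and $Q$, and it conjugates $K$, $K_k$ and $\widetilde K$ by $O$. It therefore preserves $\gamma$, all the eigenvalues, and the Nyström error in every orthogonally invariant norm.

**Theorem 2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $k\ge2$ and $n\ge12k$. For every $\Psi$, every landmark set and every $C>0$, there are a mixed sample and labels for which*

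$$\|w-w'\|^2\ge c_1Cn\gamma\qquad\text{and}\qquad\max_i\,(OKO^\top)_{ii}\le c_2\operatorname{tr}(K)/n .$$

*If the landmark features lie in the span of the training features and $\operatorname{rank}K\le n-2k$, one can also arrange that $k$ of the mixed training points span $\operatorname{ran}Q$.*

The proof allows $c_1=10^{-8}$, which we have not optimized. Thus no general bound in terms of $n$, $C$ and orthogonal invariants of $(K,K_k,\widetilde K)$ can improve on $Cn\gamma$ by more than a constant factor. The examples do not rely on outliers. Their largest diagonal entry is within a constant factor of the smallest value that the trace permits.

The bound of Zhang et al. (2012) is expressed through the exact and approximate eigenvalues. We now find the best bound that these eigenvalues support. Put $\nu_i=\max\{\tilde\lambda_i,\lambda_{i+1}\}$ and

$$p=1-\prod_{i=1}^k\frac{1+C\nu_i}{1+C\lambda_i},\qquad q=1-\prod_{i=1}^k\frac{\nu_i-\lambda_{k+1}}{\lambda_i-\lambda_{k+1}},\qquad\beta=\frac{C\lambda_{k+1}\,(p+C\lambda_{k+1}q)}{1+C\lambda_{k+1}}, \tag{7}$$

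with $q=1$ when $\lambda_k=\lambda_{k+1}$. Let $\gamma^*$ be the larger root of

$$t^2=pt+\beta(1-t). \tag{8}$$

**Theorem 3** *We have $\gamma\le\gamma^*$. Equality holds for some $k$-dimensional landmark space in $\mathcal H$ that gives the same eigenvalues $\tilde\lambda_i$. Moreover, $\gamma^*\le\min\{1,p+\sqrt\beta\}\le3\gamma^*$.*

*Consequently, for $k\ge2$ and $n\ge12k$, the supremum over all kernels, samples, labels and landmarks with the given eigenvalues $(\lambda_i)$ and $(\tilde\lambda_i)$ satisfies*

$$\sup\|w-w'\|^2=\Theta\Big(Cn\min\big\{1,\ p+\sqrt\beta\big\}\Big), \tag{9}$$

*with absolute constants. The upper bound, with constant 5, holds for all $k$ and $n$.*

The deficit $\lambda_i-\tilde\lambda_i$ counts only down to the next exact eigenvalue. So the deficits of well-separated eigenvalues accumulate, while a multiple eigenvalue contributes once. A simpler consequence uses either the Nyström error or its excess over the optimum.

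**Corollary 1** *Let $\Delta=\operatorname{tr}(K-\widetilde K)-\operatorname{tr}(K-K_k)=\sum_{i\le k}(\lambda_i-\tilde\lambda_i)$. Let $\mathcal E=\min\{\mathcal E_2,\ \lambda_k\Delta/(\lambda_k-\lambda_{k+1})\}$, with $\mathcal E=\mathcal E_2$ if $\lambda_k=\lambda_{k+1}$. Then*

$$\|w-w'\|^2\le5C^2n\left(\frac{\mathcal E}{1+C\lambda_k}+\sqrt{\frac{\mathcal E\,\lambda_{k+1}}{1+C\lambda_k}}\right). \tag{10}$$

Since $\lambda_{k+1}\le\mathcal E_2$, the right side is at most $10C^2n\mathcal E_2/\sqrt{1+C\lambda_k}$.

### 3.1 Landmark Selection and Implementation

Our proofs use only that $Q$ is an orthogonal projector of rank $k$. They therefore cover sampled landmarks, $k$-means centers, and rank-$k$ truncations of larger Nyström approximations.

A bound can also be computed during training. Let $\widetilde F=\Psi\widetilde E$ be the Nyström map. One pass accumulates $\operatorname{tr}K$ and the $k\times k$ matrix $\widetilde F^\top\widetilde F$, whose eigenvalues are the $\tilde\lambda_i$. Since $\tilde\lambda_k\le\lambda_k$, Corollary 1 certifies that

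$$\|w-w'\|^2\le\frac{10C^2n\operatorname{tr}(K-\widetilde K)}{(1+C\tilde\lambda_k)^{1/2}} .$$

For choosing landmarks, the relevant inequality is

$$\gamma\le\sigma+\sqrt{C\lambda_{k+1}\sigma},\qquad\text{where}\quad\sigma=\max_{\|v\|\le1,\ Qv=0}\ \sum_{i\le k}\frac{C\lambda_i}{1+C\lambda_i}\langle v,e_i\rangle^2. \tag{11}$$

It is proved together with Corollary 1. Its weights saturate, so all directions with $\lambda_i\gg1/C$ matter about equally. As an application, we obtain a guarantee that depends only on the exact spectrum.

**Proposition 2** *Draw $k$ training points as landmarks with probability proportional to $\det K_{zz}$. Let $T=\sum_{j>k}\lambda_j$ and $\bar\sigma=CT\sum_{i\le k}(1+C\lambda_i)^{-1}$. Then*

$$\mathbb E\max_y\|w-w'\|^2\le5Cn\big(\bar\sigma+\sqrt{C\lambda_{k+1}\bar\sigma}\big).$$

**Proof 2** We use a volume sampling calculation in the manner of Belhadji et al. (2020). Let $s_j$ denote the $j$th elementary symmetric polynomial, let $\lambda_{-i}$ be the spectrum without $\lambda_i$, and let $\Psi_z$ hold the landmark rows. For $i\le k$,

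$$\det K_{zz}\cdot\|Q^\perp e_i\|^2=\det\big(\Psi_z(I-e_ie_i^\top)\Psi_z^\top\big).$$

Summing over all $k$-subsets gives $\mathbb E\|Q^\perp e_i\|^2=s_k(\lambda_{-i})/s_k(\lambda)$.

Every set of $k$ indices that omits $i$ contains an index above $k$, so $s_k(\lambda_{-i})\le Ts_{k-1}(\lambda_{-i})$. Also $s_k(\lambda)\ge\lambda_is_{k-1}(\lambda_{-i})$. Hence $\mathbb E\|Q^\perp e_i\|^2\le T/\lambda_i$. Since $\langle v,e_i\rangle^2\le\|Q^\perp e_i\|^2$ in (11), we get $\mathbb E\sigma\le\bar\sigma$. Now apply (5), (11) and Jensen's inequality. ∎

## 4 Connections with Other Work

### 4.1 Nyström Error Bounds for SVMs

Theorem 1 of Zhang et al. (2012) bounds the squared gap by

$$2C_0^2\sqrt\rho\Big[ke_f^{1/4}+\big(\lambda_1\operatorname{tr}A+k(\lambda_{k+1}+\mathcal E_2)\textstyle\sum_{i\le k}\tilde\lambda_i^{-1}\big)\big(e_f^{1/4}+(\sum_{i\le k}\lambda_i^2)^{1/4}\big)\Big]. \tag{12}$$

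Here $e_f=\|K-K_k\|_F+\|K-\widetilde K\|_F$, and $A$ is a $k\times k$ diagonal matrix with $A_{ii}\ge1/\lambda_i$. They print $C$ for $C_0$. We read it as the averaged-loss parameter $C_0=Cn$, as in Cortes et al. (2010) and in the squared-hinge version of Jiang and Li (2020). Example 1 below shows that this reading is needed. The same gap is studied in the journal version by Lan et al. (2019).

The quantity (12) is at least $2kC^2n^2\sqrt{\rho\lambda_1}$. Since $\mathcal E_2\le\lambda_1\le n\rho$, even (6) is smaller by a factor of at least $2k\sqrt n$.

A stronger benchmark comes from duality. Replacing $K$ by $\widetilde K$ changes the optimal objective by at most $\frac12C^2n\mathcal E_2$. Estimates of this type appear in Yang et al. (2012) and Jin et al. (2013). Strong convexity and the triangle inequality through the exact kernel SVM then give

$$\|w-w'\|^2\le4C^2n\,\mathcal E_2. \tag{13}$$

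Lacotte and Pilanci (2020) prove a recovery bound of this order for non-smooth losses, refined by the tangent cone at the dual solution. To our knowledge, (13) has the best previously available order in terms of the kernel spectrum and the Nyström error. Inequality (6) is a modest refinement of it. Our main contributions are the relative bound (5), its converse in every configuration, and the formula (9).

**Table 1:** Bounds on $\|w-w'\|^2$. The last column assumes $k\ge2$ and $n\ge12k$.

| Analysis | Bound | Zero whenever $Q=P$ | Optimal order in every configuration |
|---|---|---|---|
| Zhang et al. (2012) | (12) | no | no |
| Duality | $4C^2n\mathcal E_2$ | no | no |
| Theorems 1 and 2 | $5Cn\gamma$ | yes | yes |

Statistical analyses, such as Della Vecchia et al. (2024), bound the excess risk under assumptions on the data distribution. They address a different quantity.

### 4.2 Spectral Approximation

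Condition (4) is a symmetric form of the regularized spectral approximation that Avron et al. (2017) and Zhang et al. (2019) use to analyze kernel ridge regression. The number $-\log(1-\gamma)$ is the Thompson distance between $I+CK_k$ and $I+C\widetilde K$. Theorems 1 and 2 show that this notion is both sufficient and necessary for the hinge loss.

The upper bound starts from the usual stability argument for convex losses (Bousquet and Elisseeff, 2002; Cortes et al., 2010). The lower bound uses the description of SVMs by nearest points of reduced convex hulls (Bennett and Bredensteiner, 2000).

### 4.3 Rayleigh–Ritz Approximation

The $\tilde\lambda_i$ are Ritz values of $S$. Bounding eigenvector errors by Ritz value errors goes back at least to Weinberger (1960), and Ovtchinnikov (2006) treats invariant subspaces. Theorem 3 is a result of this kind for $\gamma$. Its proof uses two classical tools. One is the determinant formula for a diagonal entry of the resolvent. The other is Cauchy interlacing with its converse (Fan and Pall, 1957):

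> A real symmetric operator with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ has a $j$-dimensional compression with eigenvalues $\theta_1\ge\dots\ge\theta_j$ if and only if $\lambda_i\ge\theta_i\ge\lambda_{i+D-j}$ for all $i\le j$.

## 5 Examples

**Example 1 (the constant in (6)).** Let $k=1$, let $n\ge6$ be even, and let $C\le1/n$. Take $n-2$ points $\psi_i=y_ie_1$ with balanced labels, and two copies of $e_2$ with opposite labels. Use $e_2$ as the landmark. Conditions (3) hold with zero offsets and all multipliers equal to $C$. This gives $w=C(n-2)e_1$ and $w'=0$, so

$$\|w-w'\|^2=C^2(n-2)^2=C^2(n-2)\,\mathcal E_2 .$$

The constant 1 in (6) is therefore optimal. With $C$ in place of $C_0$, expression (12) would be $O(C^2n^{3/2})$, which is below the true gap for large $n$.

**Example 2 (the size of the improvement).** Let $C=1$, $k\ge2$, $n\ge12k$ and $L=n/k$. Let the nonzero eigenvalues be $\lambda_1=\dots=\lambda_k=L$ and $\lambda_{k+1}=1/L$, so that $\operatorname{tr}K$ is about $n$. Let the landmark space be spanned by $e_1,\dots,e_{k-1}$ and $e_k\cos\theta+e_{k+1}\sin\theta$, where $0\le\theta\le\pi/2$. Then

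$$\Delta=(L-1/L)\sin^2\theta,\qquad\mathcal E_2=1/L+\Delta,\qquad p=(1-1/L)\sin^2\theta,\qquad\beta=\frac{\sin^2\theta}{L+1}.$$

By (9), the worst squared gap has order $n(\sin^2\theta+L^{-1/2}\sin\theta)$.

At $\sin^2\theta=1/L$ this is $\Theta(k)$. In contrast, (13) and both bounds in (6) have order $n$, which is also the order of the trivial bound.

As $\theta\to0$ with the other parameters fixed, the worst value of $\|w-w'\|$ has order $\Delta^{1/4}$. The exponent of the excess error in (10) is thus optimal.

## 6 Conclusion and Future Work

We have shown that the worst squared gap between the optimal and Nyström rank-$k$ SVMs has order $Cn\gamma$, and we have computed the largest $\gamma$ compatible with any given pair of spectra.

The lower bound concerns the distance in feature space and uses the offset. It also ranges over labels and over kernels with the given invariants. Smaller bounds may hold for a fixed kernel, such as the Gaussian, or for benign labels. Other open questions are the best constants in Theorems 1 and 2, and the design of fast landmark rules that minimize $\sigma$ directly.

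## Appendix

Replacing $(\psi,w,\alpha)$ by $(\sqrt C\psi,\ w/\sqrt C,\ \alpha/C)$ reduces every statement to $C=1$, which we assume from now on. Let

$$\mathcal B=\{\Psi^\top a:\|a\|\le1\}=\{S^{1/2}v:\|v\|\le1\}.$$

Evaluating (4) on unit vectors gives

$$\gamma=\max_{g\in\mathcal B}\frac{\big|\|Pg\|^2-\|Qg\|^2\big|}{1+\max\{\|Pg\|^2,\|Qg\|^2\}}. \tag{14}$$

We may maximize over the whole of $\mathcal B$ because the ratio does not decrease when $g$ is scaled up.

### A. The upper bound

**Proof 3 (Theorem 1)** By (3), $\|w\|^2=\sum_i\alpha_im_i\le\|\alpha\|_1$ and $\|a\|^2\le\|\alpha\|_1$. The same holds for the primed quantities. Put $M=\max\{\|\alpha\|_1,\|\alpha'\|_1\}\le n$.

Conditions (3) also give $(\alpha_i-\alpha_i')(m_i-m_i')\le0$ for each $i$. When we sum over $i$, the offsets cancel. With $g=\Psi^\top a$ and $g'=\Psi^\top a'$, we obtain $\langle g-g',Pg-Qg'\rangle\le0$. Equivalently, $\|w\|^2+\|w'\|^2\le\langle g,(P+Q)g'\rangle$. Therefore

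$$\|w-w'\|^2\le\langle g,(P+Q-2PQ)g'\rangle=\langle(2P-I)g,\ (P-Q)g'\rangle .$$

Let $J$ be the reflection of $\mathbb R^n$ that equals $I$ on $\operatorname{ran}K_k$ and $-I$ on its orthogonal complement. Then $(2P-I)\Psi^\top=\Psi^\top J$, so

$$\|w-w'\|^2\le(Ja)^\top(K_k-\widetilde K)a'. \tag{15}$$

This proves the first inequality in (6). The second follows from $-(K-K_k)\preceq K_k-\widetilde K\preceq K-\widetilde K$ and $\lambda_{k+1}\le\mathcal E_2$.

Next put $X=I+K_k$, $Y=I+\widetilde K$ and $G=X^{1/2}Y^{-1/2}$. By (4), the squared singular values of $G$ lie in $[1-\gamma,(1-\gamma)^{-1}]$. Hence

$$\|X^{-1/2}(X-Y)Y^{-1/2}\|_2=\|G-G^{-\top}\|_2\le\gamma/\sqrt{1-\gamma}.$$

Moreover, $(Ja)^\top X(Ja)=\|a\|^2+\|w\|^2\le2M$, and likewise $a'^\top Ya'\le2M$. So the right side of (15) is at most $2M\gamma/\sqrt{1-\gamma}$. This is at most $5M\gamma$ when $\gamma\le4/5$. When $\gamma>4/5$, we use $\|w-w'\|^2\le4M\le5M\gamma$. ∎

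### B. The lower bound

We need a way to spread a Gram matrix evenly over many rows.

**Lemma 1** *Let $V\subseteq\mathbb R^m$ be a subspace of dimension $d\ge1$, and let $G\succeq0$ have rank at most $d$. There is a matrix $X$ with columns in $V$ such that $X^\top X=G$ and every row has squared norm at most $4\operatorname{tr}(G)/d$.*

**Proof 4** Intersect a $j$-dimensional subspace with the cube $[-1,1]^m$. A vertex of the intersection has at least $j$ coordinates equal to $\pm1$. So the subspace contains a unit vector whose squared entries are at most $1/j$. Repeating this in orthogonal complements gives an orthonormal basis $o_1,\dots,o_d$ of $V$ with $\|o_j\|_\infty^2\le1/(d-j+1)$.

Write $G=\sum_j\theta_jf_jf_j^\top$ with orthonormal $f_j$ and decreasing positive $\theta_j$. Set $X=\sum_j\sqrt{\theta_j}\,o_jf_j^\top$. Row $i$ has squared norm $\sum_j\theta_jo_j(i)^2$. For $j\le d/2$, use $o_j(i)^2\le2/d$. For $j>d/2$, use $\theta_j\le2\operatorname{tr}(G)/d$ and $\sum_jo_j(i)^2\le1$. ∎

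**Proof 5 (Theorem 2)** Any matrix $\Psi'$ with $n$ rows and $\Psi'^\top\Psi'=S$ has the form $O\Psi$. It suffices to construct such a matrix together with labels. We call the situation in the last sentence of the theorem the *in-sample case*.

*Step 1: reduction to small rank.* Let $\Pi_0$ be the orthogonal projector onto

$$\Psi\operatorname{ran}P+\Psi\operatorname{ran}Q+\Psi S^\dagger\operatorname{ran}Q .$$

This is a subspace of the column space of $\Psi$, of dimension $\ell\le3k$. Put $\Psi_a=\Pi_0\Psi$ and $\Psi_b=\Psi-\Psi_a$, with $S_a=\Psi_a^\top\Psi_a$ and $S_b=\Psi_b^\top\Psi_b$. Then

$$S=S_a+S_b,\qquad S_bP=S_bQ=0,\qquad\operatorname{rank}S_a=\ell,\qquad\operatorname{rank}S_b=\operatorname{rank}K-\ell .$$

So $P$ is also a top-$k$ spectral projector of $S_a$, and replacing $\Psi$ by $\Psi_a$ preserves $K_k$, $\widetilde K$ and $\gamma$. In the in-sample case, each landmark feature $\zeta_j$ equals $\Psi_a^\top\Psi S^\dagger\zeta_j$, so it lies in $\operatorname{ran}S_a$.

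In Steps 2–4, the symbols $S$ and $\mathcal B$ refer to $\Psi_a$.

*Step 2: a segment whose nearest point is unstable.* For $g_0,g_1\in\mathcal H$, let $u$ and $u'$ be the points of least norm on the projected segments $P[g_0,g_1]$ and $Q[g_0,g_1]$. We shall choose $g_0,g_1\in3\mathcal B$ and designate one or both of $u,u'$ as *targets*.

Divide a maximizer of (14) by the square root of its denominator. This gives $g\in\mathcal B$ with

$$\|Pg\|\le1,\qquad\|Qg\|\le1,\qquad\big|\|Pg\|^2-\|Qg\|^2\big|=\gamma .$$

Let $\eta=\min\{1,\sqrt{\lambda_1}\}$ and $\varepsilon=\sqrt\gamma/100$, so that $\varepsilon\le\eta/100$. Define the symmetric convex set

$$\mathcal D=\{d\in\mathcal B\cap\operatorname{ran}P:\ \|d\|\le1\}.$$

Write $g=x+z$ with $x=Pg$. Since $P$ commutes with $S$, we have $x\in\mathcal D$, $z\in\mathcal B$ and $\|z\|\le\sqrt{\lambda_k}$. Also $\|x\|\le\eta$ and $\|Qz\|\le2$.

**Case 1: some $d\in\mathcal D$ has $\|Q^\perp d\|\ge\varepsilon$.** Take $g_0=g_1=d$. The only target is $u=d$.

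**Case 2: $\|Qz\|\ge\varepsilon$.** Take $g_0=g_1=z$. The targets are $u=0$ and $u'=Qz$.

**Case 3: neither holds.** The identity

$$\|Pg\|^2-\|Qg\|^2=\|Q^\perp x\|^2-\|Qz\|^2-2\langle Qx,z\rangle$$

gives $|\langle Qx,z\rangle|\ge(\gamma-\varepsilon^2)/2\ge\gamma/3$. Since $\langle Qx,z\rangle=-\langle Q^\perp x,z\rangle$, it follows that $\gamma/3\le\varepsilon\sqrt{\lambda_k}$. Hence $4\varepsilon\le\sqrt{\lambda_k}$, and every vector of norm $4\varepsilon$ in $\operatorname{ran}P$ belongs to $\mathcal D$.

Choose the sign in $v=(2\eta e_1\pm x)/3\in\mathcal D$ so that $|\langle Qv,z\rangle|\ge\gamma/9$. Note that $\langle v,e_1\rangle\ge\eta/3$. Replacing $z$ by $-z$ if necessary, assume $\langle Qv,z\rangle\le-\gamma/9$. Since $k\ge2$, there is $d\in\mathcal D$ with $d\perp v$ and $\|d\|=4\varepsilon$. Take

$$g_0=v,\qquad g_1=v+d+z,$$

and let both $u$ and $u'$ be targets. Since $d\perp v$, we have $u=v$. Using $\langle Qv,d\rangle=-\langle Q^\perp v,d\rangle$, we find

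$$\langle Qg_1,g_1-g_0\rangle=\langle Qv,z\rangle+\langle Qv,d\rangle+\|Q(d+z)\|^2\le-\gamma/9+4\varepsilon^2+25\varepsilon^2<0 .$$

Thus $u'=Qg_1$, and $u'-u=d-Q^\perp v-Q^\perp d+Qz$. Since $\|S^{1/2}u\|\ge\sqrt{\lambda_1}\,\eta/3$, we conclude that

$$\varepsilon\le\|u'-u\|\le7\varepsilon,\qquad\|S^{1/2}(u'-u)\|\le0.21\,\|S^{1/2}u\|. \tag{16}$$

In all three cases, each target $u_*$ has norm at most 2. It has the form $u_*=\Pi((1-\theta)g_0+\theta g_1)$, where $\theta\in[0,1]$ and $\Pi$ is the corresponding projector $P$ or $Q$. Minimality gives

$$\langle u_*,g_j\rangle\ge\|u_*\|^2,\quad\text{with equality if }g_j\text{ has positive weight}. \tag{17}$$

In particular, $\|u_*\|^2\le3\|S^{1/2}u_*\|$.

*Step 3: the sample.* Let $N=\lfloor n/6\rfloor$ and $s=1/20$. Then $N\ge2k$ and $6N\le n\le8N$. We use four groups of points.

- **(A)** $N$ zero vectors, labelled $-1$.
- **(B)** $N$ copies of $sg_1/\sqrt N$ and $n-4N-2k\ge N$ copies of $sg_0/\sqrt N$, labelled $+1$.
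- **(C)** For each $j\le k$, two copies of $\delta\zeta_j$ with opposite labels. Here $\delta>0$ is sufficiently small in the in-sample case, and $\delta=0$ otherwise.
- **(D)** $2N$ points labelled $+1$, constructed below.

Group B has at most $5N$ points, and $g_jg_j^\top\preceq9S$. Its contribution to $\sum_i\psi_i\psi_i^\top$ is therefore at most $45s^2S\preceq S/4$. For small $\delta$, group C contributes at most $S/4$. The remainder $S_1$, which group D must supply, satisfies $S/2\preceq S_1\preceq S$.

For a target, write $\hat u_*=S_1^{1/2}u_*$. We claim that there are orthonormal $f_1,f_2$ such that every target satisfies

$$\hat u_*\in\operatorname{span}(f_1,f_2),\qquad\langle\hat u_*,f_1\rangle-|\langle\hat u_*,f_2\rangle|\ge\tfrac13\|\hat u_*\|. \tag{18}$$

In Cases 1 and 2 there is at most one nonzero $\hat u_*$, and we point $f_1$ along it. In Case 3, (16) gives $\|\hat u'-\hat u\|\le0.3\|\hat u\|$. Point $f_1$ along $\hat u$, and choose $f_2$ so that the span contains $\hat u'$. Then

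$$\langle\hat u',f_1\rangle-|\langle\hat u',f_2\rangle|\ge(1-0.3\sqrt2)\|\hat u\|\ge\tfrac13\|\hat u'\|,$$

which proves the claim.

Let $\mathbf 1\in\mathbb R^{2N}$ be the all-ones vector, and let $\chi$ be a sign vector orthogonal to it. The operator $S_1^{1/2}(I-f_1f_1^\top-f_2f_2^\top)S_1^{1/2}$ has rank at most $3k\le2N-2$. By Lemma 1 it equals $X_0^\top X_0$, for some $X_0$ with columns orthogonal to $\mathbf 1$ and $\chi$. Group D consists of the rows of

$$X=(2N)^{-1/2}(\mathbf 1f_1^\top+\chi f_2^\top)S_1^{1/2}+X_0 .$$

Then $X^\top X=S_1$, and $X_0u_*=0$ for every target. By (18) and $\|u_*\|^2\le3\sqrt2\|\hat u_*\|$, each point $\psi$ of group D satisfies

$$\sqrt N\,\langle u_*,\psi\rangle\ge\frac{\|\hat u_*\|}{3\sqrt2}\ge\frac{\|u_*\|^2}{18}\ge s\|u_*\|^2. \tag{19}$$

*Step 4: the SVM solutions.* Fix a target $u_*$ with projector $\Pi$ and weight $\theta$. We verify (3) on $\operatorname{ran}\Pi$ for

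$$w_*=s\sqrt N\,u_*,\qquad b_*=1-s^2\|u_*\|^2\in[0.99,1].$$

Give multiplier 1 to groups A and C. In group B, give multiplier $\theta$ to the $N$ points made from $g_1$, and $1-\theta$ to $N$ of the points made from $g_0$. All other multipliers are zero. The pairs in group C cancel, so $\sum_ia_i=0$ and $\Pi\sum_ia_i\psi_i=w_*$.

It remains to check the margins.

- In group A they equal $-b_*<1$.
- In group B they are at least 1 by (17), with equality wherever the multiplier is positive.
- In group C they are at most 1 for small $\delta$, because either $u_*=0$ or $|b_*|<1$.
- In group D they are at least 1 by (19).

Thus $w_*$ is the optimal weight. In Cases 2 and 3, $\|w-w'\|=s\sqrt N\|u-u'\|\ge s\sqrt N\varepsilon$. In Case 1, $w'\in\operatorname{ran}Q$ gives $\|w-w'\|\ge\|Q^\perp w\|\ge s\sqrt N\varepsilon$. In every case,

$$\|w-w'\|^2\ge s^2N\varepsilon^2\ge10^{-8}n\gamma .$$

*Step 5: restoring $S_b$.* Let $\Psi_a'$ be the matrix just constructed. It satisfies $\Psi_a'^\top\Psi_a'=S_a$ and has rank $\ell$. Let $V\subseteq\mathbb R^n$ be the orthogonal complement of its columns. In the in-sample case, also require the vectors of $V$ to vanish on group C. In both cases, $\dim V\ge\operatorname{rank}S_b$ and $\dim V\ge n-5k\ge n/2$.

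Lemma 1 gives $\Psi_b'$ with columns in $V$ and $\Psi_b'^\top\Psi_b'=S_b$. Put $\Psi'=\Psi_a'+\Psi_b'$, so that $\Psi'^\top\Psi'=S_a+S_b$. Since $\Psi_b'P=\Psi_b'Q=0$, neither SVM changes. In the in-sample case, group C is unchanged and spans $\operatorname{ran}Q$.

Finally we bound the row norms. Group B has squared norms at most $9s^2\lambda_1/N$, and group C is arbitrarily small. The first term of $X$ has squared row norms at most $\lambda_1/N$. By Lemma 1, those of $X_0$ and $\Psi_b'$ are at most $4\operatorname{tr}(K)/(2N-2)$ and $8\operatorname{tr}(K)/n$. Each row of $\Psi'$ is a sum of at most three such terms, and $N\ge n/8$. This gives the absolute constant $c_2$. ∎

### C. The eigenvalue formula

Let $D=\dim\mathcal H$. If $D=k$, then $P=Q$ and $\gamma=\gamma^*=0$, so assume $D>k$.

By (14), $\gamma$ is a continuous function of $S$ for fixed $P$ and $Q$. Replacing $S$ by $S+\epsilon I$ shifts the eigenvalues of $S$ and of all its compressions by $\epsilon$, and changes $\gamma^*$ and $\sigma$ continuously. The extremal subspace constructed below can be chosen independently of this shift. We may therefore assume $S\succ0$.

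Write $\mu=\lambda_{k+1}$ and $h_i=\lambda_i/(1+\lambda_i)$. For a unit vector $v$ with coordinates $v_i=\langle v,e_i\rangle$, put

$$\sigma(v)=\sum_{i\le k}h_iv_i^2,\qquad q(v)=\|Pv\|^2 .$$

**Lemma 2** *Let $0<t<1$, and consider the condition*

$$\sigma(v)(\mu+t)-q(v)\mu t\le t^2. \tag{20}$$

*(a) If (20) holds for all unit $v\in\ker Q$, then $\gamma\le t$.*

*(b) If $\gamma\le t$, then (20) holds for all unit $v\in\ker Q\cap\operatorname{span}(e_1,\dots,e_{k+1})$.*

**Proof 6** By (14), $\gamma\le t$ is equivalent to the pair of inequalities $(1-t)P-Q\preceq tS^{-1}$ and $(1-t)Q-P\preceq tS^{-1}$. We rewrite them as

$$Q^\perp\preceq tS^{-1}+I-(1-t)P,\qquad Q\preceq\frac{tS^{-1}+P}{1-t}. \tag{21}$$

For an orthogonal projector $\Pi$ and $G\succ0$, the relation $\Pi\preceq G$ holds if and only if $v^\top G^{-1}v\le\|v\|^2$ on $\operatorname{ran}\Pi$. Indeed, both say that $\|G^{-1/2}\Pi\|_2\le1$. So the first inequality in (21) is equivalent to

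$$\sum_{i\le k}(h_i-t)v_i^2\le\sum_{j>k}\frac{t^2}{\lambda_j+t}v_j^2\qquad\text{for all }v\in\ker Q. \tag{22}$$

If $v$ is a unit vector and $(I-P)v$ lies in the $\mu$-eigenspace, the inequality in (22) is exactly (20). This proves (b).

For (a), replace $S$ by $S^+=SP+\mu(I-P)\succeq S$. This enlarges $\mathcal B$, so it cannot decrease $\gamma$. The hypothesis now gives (22), and it remains to deduce the second inequality in (21).

Let $\phi(\lambda)=((1-t)\lambda-t)/(\lambda+t)$, which is increasing for $\lambda\ge0$. By the projector criterion, we must show that

$$\phi(\mu)(\mu+t)\|z\|^2\le t^2\sum_{i\le k}\frac{1+\lambda_i}{\lambda_i+t}x_i^2 \tag{23}$$

whenever $x\in\operatorname{ran}P$, $z\in\ker P$ and $x+z\in\operatorname{ran}Q$. This is clear if $\phi(\mu)\le0$. Otherwise,

$$h_i-t=\phi(\lambda_i)\frac{\lambda_i+t}{1+\lambda_i}>0\qquad(i\le k),$$

and (22) forces $\operatorname{ran}P\cap\ker Q=\{0\}$. Since $P$ and $Q$ have equal rank, $\operatorname{ran}Q$ is then the graph of a linear map $\Theta:\operatorname{ran}P\to\ker P$. Consequently $\ker Q=\{z-\Theta^\top z:z\in\ker P\}$.

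Now (22) says that $\|\operatorname{diag}(\sqrt{h_i-t})\,\Theta^\top\|_2^2\le t^2/(\mu+t)$. Transposing gives

$$(\mu+t)\|\Theta x\|^2\le t^2\sum_{i\le k}\frac{x_i^2}{h_i-t}.$$

Multiply by $\phi(\mu)$ and use $\phi(\mu)\le\phi(\lambda_i)$ to obtain (23). ∎

**Proof 7 (Theorem 3)** Since $0\le p<1$ and $\beta\ge0$, the smaller root of (8) is at most 0, and $\gamma^*\in[0,1)$. For a unit vector $v$, define $p(v)=(1+\mu)\sigma(v)-\mu q(v)$. Then (20) reads

$$p(v)\,t+\frac{\mu\,(p(v)+\mu q(v))}{1+\mu}\,(1-t)\le t^2. \tag{24}$$

*Product formulas.* Choose a $(k+1)$-dimensional space $H_v$ containing $\operatorname{ran}P$ and $v$. It is invariant under $S^+$, which has eigenvalues $\lambda_1,\dots,\lambda_k,\mu$ there. Let $\theta_1\ge\dots\ge\theta_k$ be the eigenvalues of the compression of $S^+$ to $H_v\cap v^\perp$. Cramer's rule gives

$$\sum_{i\le k}\frac{v_i^2}{\lambda_i-\xi}+\frac{1-q(v)}{\mu-\xi}=\frac1{\mu-\xi}\prod_{i\le k}\frac{\theta_i-\xi}{\lambda_i-\xi}.$$

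At $\xi=-1$, the left side equals $(1-p(v))/(1+\mu)$. Evaluating there, and taking the residue at $\xi=\mu$, we obtain

$$1-p(v)=\prod_{i\le k}\frac{1+\theta_i}{1+\lambda_i},\qquad1-q(v)=\prod_{i\le k}\frac{\theta_i-\mu}{\lambda_i-\mu}. \tag{25}$$

The second formula is asserted only when $\lambda_k>\mu$.

*Upper bound.* Let $v\in\ker Q$ be a unit vector. Interlacing gives $\theta_i\ge\lambda_{i+1}$. The compression of $S^+$ to all of $v^\perp$ has eigenvalues $\theta_1,\dots,\theta_k$, followed by copies of $\mu$. Since $\operatorname{ran}Q\subseteq v^\perp$ and $S\preceq S^+$, we also have $\theta_i\ge\tilde\lambda_i$. Thus $\theta_i\ge\nu_i$.

By (25), $p(v)\le p$ and $q(v)\le q$. The latter is trivial when $\lambda_k=\mu$. So (24) holds for every $t\in(\gamma^*,1)$, and Lemma 2(a) gives $\gamma\le\gamma^*$.

*Attainment.* We have $\lambda_i\ge\nu_i\ge\lambda_{i+1}$. By the Fan–Pall theorem, there is a unit vector $v$ in $H_v=\operatorname{span}(e_1,\dots,e_{k+1})$ with $\theta_i=\nu_i$ for all $i\le k$. If $\lambda_k=\mu$, rotate $v$ in the plane of $e_k$ and $e_{k+1}$ so that $v_{k+1}=0$. This rotation commutes with $S$, so it preserves the $\theta_i$. In either case, $p(v)=p$ and $q(v)=q$.

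Set $\tilde\lambda_j=0$ for $j>k$. The compression of $S$ to $v^\perp$ then has eigenvalues $\nu_j=\max\{\tilde\lambda_j,\lambda_{j+1}\}$ for $j\le D-1$. Interlacing for the original $Q$ gives $\tilde\lambda_i\ge\lambda_{i+D-k}$. Hence, for $i\le k$,

$$\nu_i\ge\tilde\lambda_i\ge\max\{\tilde\lambda_{i+D-1-k},\ \lambda_{i+D-k}\}=\nu_{i+D-1-k}.$$

By Fan–Pall again, $v^\perp$ contains a $k$-dimensional subspace on which the compression of $S$ has eigenvalues $\tilde\lambda_i$. Use it as the landmark space, and let $\gamma$ be its distortion. Lemma 2(b) and (24) give $pt+\beta(1-t)\le t^2$ for all $t\in(\gamma,1)$. Therefore $\gamma\ge\gamma^*$.

*Size of the root.* Equation (8) gives $p\le\gamma^*\le p+\sqrt\beta$. It also gives $\gamma^*\ge\sqrt\beta\,(1-\gamma^*)$, so $\gamma^*\ge\frac12\min\{1,\sqrt\beta\}$. Hence $\gamma^*\le\min\{1,p+\sqrt\beta\}\le3\gamma^*$.

Statement (9) follows from Theorem 1, together with Theorem 2 applied to the extremal landmark space. ∎

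**Proof 8 (inequality (11) and Corollary 1)** If $t>\sigma+\sqrt{\mu\sigma}$, then $\sigma(\mu+t)\le t^2$, so (20) holds for all unit $v\in\ker Q$. Lemma 2(a), together with $\gamma<1$, proves (11).

For a unit vector $v\in\ker Q$, we have $v^\top Sv\le\|\Psi Q^\perp\|_2^2=\mathcal E_2$. Hence $\sigma\le\mathcal E_2/(1+\lambda_k)$.

Now suppose $\lambda_k>\mu$. The inequality $1-\prod_i(1-\xi_i)\le\sum_i\xi_i$ for $\xi_i\in[0,1]$ gives $p\le\Delta/(1+\lambda_k)$ and $q\le\Delta/(\lambda_k-\mu)$. Using $p(v)\le p$ and $q(v)\le q$ from Proof 7, we get

$$\sigma\le\frac{p+\mu q}{1+\mu}\le\frac{\lambda_k\Delta}{(1+\lambda_k)(\lambda_k-\mu)} .$$

So $\sigma\le\mathcal E/(1+\lambda_k)$ in all cases, and (10) follows from (5) and (11). ∎

## References

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *International Conference on Machine Learning*.

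A. Belhadji, R. Bardenet and P. Chainais (2020). Kernel interpolation with continuous volume sampling. *International Conference on Machine Learning*.

K. P. Bennett and E. J. Bredensteiner (2000). Duality and geometry in SVM classifiers. *International Conference on Machine Learning*.

O. Bousquet and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research* 2:499–526.

C. Cortes, M. Mohri and A. Talwalkar (2010). On the impact of kernel approximation on learning accuracy. *International Conference on Artificial Intelligence and Statistics*.

A. Della Vecchia, E. De Vito, J. Mourtada and L. Rosasco (2024). The Nyström method for convex loss functions. *Journal of Machine Learning Research* 25.

K. Fan and G. Pall (1957). Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics* 9:298–304.

C. Jiang and Q. Li (2020). A semismooth-Newton's-method-based linearization and approximation approach for kernel support vector machines. arXiv:2007.11954.

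R. Jin, T. Yang, M. Mahdavi, Y.-F. Li and Z.-H. Zhou (2013). Improved bounds for the Nyström method with application to kernel classification. *IEEE Transactions on Information Theory* 59.

J. Lacotte and M. Pilanci (2020). Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. arXiv:2012.07054.

L. Lan, Z. Wang, S. Zhe, W. Cheng, J. Wang and K. Zhang (2019). Scaling up kernel SVM on limited resources: a low-rank linearization approach. *IEEE Transactions on Neural Networks and Learning Systems* 30.

E. Ovtchinnikov (2006). Cluster robust error estimates for the Rayleigh–Ritz approximation I: estimates for invariant subspaces. *Linear Algebra and its Applications* 415.

H. F. Weinberger (1960). Error bounds in the Rayleigh–Ritz approximation of eigenvectors. *Journal of Research of the National Bureau of Standards* 64B.

C. Williams and M. Seeger (2001). Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems*.

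T. Yang, Y.-F. Li, M. Mahdavi, R. Jin and Z.-H. Zhou (2012). Nyström method vs random Fourier features: a theoretical and empirical comparison. *Advances in Neural Information Processing Systems*, 476–484.

J. Zhang, A. May, T. Dao and C. Ré (2019). Low-precision random Fourier features for memory-constrained kernel approximation. *International Conference on Artificial Intelligence and Statistics*.

K. Zhang, L. Lan, Z. Wang and F. Moerchen (2012). Scaling up kernel SVM on limited resources: a low-rank linearization approach. *International Conference on Artificial Intelligence and Statistics*, PMLR 22:1425–1434.
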